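\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\tr}{\mathrm{tr}}

\title[Error bounds without switching systems]{Error bounds for semi-Lagrangian schemes for Hamilton-Jacobi-Bellman equations without switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of the error estimate of Debrabant and Jakobsen for monotone semi-Lagrangian approximations of degenerate parabolic Hamilton-Jacobi-Bellman equations in $\R^N$, with the signs in its printed statement corrected. As in their work, the data are bounded, Lipschitz in space and $\frac12$-H\"older in time, the stencil and the interpolation are second order accurate, and the time step is uniform and satisfies a CFL condition. The proof compares the exact and the numerical solution with one explicit recursion. It uses no switching systems, no continuous dependence theory and no regularity estimate for either solution. It also needs no continuity in the control, and it improves the interpolation term in the estimate.
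\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the rate of convergence of semi-Lagrangian schemes for the Hamilton-Jacobi-Bellman equation
\begin{align}
u_t-\inf_{\alpha\in\A}H^\alpha[u]&=0&&\text{in}\quad Q_T:=(0,T]\times\R^N,\label{E}\\
u(0,x)&=g(x)&&\text{in}\quad\R^N,\label{IV}
\end{align}
where $\A$ is a non-empty set and
\[
H^\alpha[u]=L^\alpha[u]+c^\alpha u+f^\alpha,\qquad
L^\alpha[u]=\tfrac12\tr[\sigma^\alpha\sigma^{\alpha\,\top}D^2u]+b^\alpha\cdot Du .
\]
Here $\sigma^\alpha,b^\alpha,c^\alpha,f^\alpha$ are functions of $(t,x)\in\overline Q_T$ with values in $\R^{N\times P}$, $\R^N$, $\R$, $\R$. The diffusion may degenerate. We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $|\cdot|_0$ for the supremum norm, and
\[
|\phi|_1=|\phi|_0+\sup_{(t,x)\ne(s,y)}\frac{|\phi(t,x)-\phi(s,y)|}{|x-y|+|t-s|^{1/2}}.
\]
Our only assumption on the data is:
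\begin{itemize}
\item[(A1)] $|g|_1+|\sigma^\alpha|_1+|b^\alpha|_1+|c^\alpha|_1+|f^\alpha|_1\le K$ for all $\alpha\in\A$.
\end{itemize}
Solutions are understood in the viscosity sense. The one result we use without proof is the classical well-posedness of the problem, see \cite{CIL,YZ}.

\begin{proposition}\label{WP}
Under (A1), problem \eqref{E}--\eqref{IV} has a unique bounded continuous solution $u$. If $u_1,u_2$ are bounded continuous sub- and supersolutions of \eqref{E} on a strip $[s_0,s_1]\times\R^N\subset\overline Q_T$ and $u_1\le u_2$ at time $s_0$, then $u_1\le u_2$ on the strip.
\end{proposition}

Sections \ref{sec:SL} and \ref{sec:old} recall the schemes and the error estimate of Debrabant and Jakobsen \cite{DJ14}. Section \ref{sec:new} states a slightly sharper estimate, which is proved in Sections \ref{sec:comp}--\ref{sec:up}.

\section{Semi-Lagrangian schemes}\label{sec:SL}
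The schemes are those of \cite{DJ13,DJ14}. Let $G\subset\overline Q_T$ be the grid of points $(t_n,x_i)$, where $t_n=n\dt$ and the $x_i$ are the nodes of a possibly unstructured mesh of size $\dx$. For $k\in(0,1)$ and a function $\phi$ of $x$, set
\[
L_k^\alpha[\phi](t,x)=\frac1{2k^2}\sum_y\big(\phi(x+y)-\phi(x)\big),
\]
where $y$ runs through $2M$ vectors $y^{\alpha,\pm}_{k,j}(t,x)$, $j=1,\dots,M$. The stencil and the interpolation operator $\I$ satisfy the following conditions.
\begin{itemize}
\item[(Y1)] Uniformly in $\alpha,t,x$,
\begin{gather*}
\sum_y y=2k^2b^\alpha+O(k^4),\qquad \sum_y yy^\top=2k^2\sigma^\alpha\sigma^{\alpha\,\top}+O(k^4),\\
\sum_y y^{\otimes3}=O(k^4),\qquad\sum_y y^{\otimes4}=O(k^4).
\end{gather*}
\item[(I1)] $|\I\phi-\phi|_0\le K|D^2\phi|_0\dx^2$ for all smooth $\phi$.
\item[(I2)] $\I\phi=\sum_j\phi(x_j)w_j$, where $w_j\ge0$ and $w_j(x_i)=\delta_{ij}$.
\end{itemize}
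Thus $\I$ is monotone and preserves constants and nodal values. By (Y1) and Taylor's formula, at every point $(t,x)$,
\begin{align}
|L_k^\alpha[\phi]|&\le C\big(|D\phi(x)|+|D^2\phi|_0\big),\label{Lb}\\
|L_k^\alpha[\phi]-L^\alpha[\phi]|&\le Ck^2\big(|D\phi(x)|+|D^2\phi|_0+|D^3\phi|_0+|D^4\phi|_0\big).\label{Lc}
\end{align}
Throughout, $C$ denotes constants depending only on $K,T,N,P,M$ and the constants in (Y1).

Fix $\theta\in[0,1]$. At a grid point $(t_n,x_i)$ with $n\ge1$, write
\[
\delta_{\dt}\phi=\frac{\phi(t_n,\cdot)-\phi(t_{n-1},\cdot)}{\dt},\qquad
\bar\phi=(1-\theta)\phi(t_{n-1},\cdot)+\theta\phi(t_n,\cdot).
\]
The scheme is
\begin{equation}\label{FD}
\delta_{\dt}U=\inf_{\alpha\in\A}\big\{L_k^\alpha[\I\bar U]+c^\alpha\bar U+f^\alpha\big\},\qquad U(0,x_i)=g(x_i).
\end{equation}
In all discrete expressions, the stencil and the coefficients are evaluated at $(t_{n-1}+\theta\dt,x_i)$. We assume the CFL conditions
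\begin{equation}\label{CFL}
(1-\theta)\dt\Big[\frac M{k^2}-c^\alpha\Big]\le1\quad\text{for all }\alpha,n,i,\qquad\text{and}\qquad 2K\dt\le1.
\end{equation}
The second one makes explicit the smallness of $\dt$ required in \cite{DJ14}. As there, $U$ denotes a bounded solution of \eqref{FD}.

\section{The error estimate of \cite{DJ14}}\label{sec:old}
Set
\begin{align*}
E_1&=|1-2\theta|\dt^{1/4}+\dt^{1/3}+k^{1/2}+\frac{\dx}k,\\
E_2&=|1-2\theta|\dt^{1/10}+\dt^{1/8}+k^{1/5}+\Big(\frac{\dx}k\Big)^{1/2}.
\end{align*}
The main result of \cite{DJ14} is the following. There the coefficients are also assumed to be continuous in $\alpha$.

\begin{theorem}[Error Bound II of \cite{DJ14}]\label{old}
Under (A1), (Y1), (I1), (I2) and \eqref{CFL},
\[
-CE_2\le u-U\le CE_1\quad\text{in}\quad G.
\]
\end{theorem}

The proof in \cite{DJ14} computes the truncation error $E(\ep)$ for functions mollified at scale $\ep$. It then applies Theorem 3.1 of Barles and Jakobsen \cite{BJ07}, which for \eqref{E} gives
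\begin{equation}\label{BJ}
-C\inf_{\ep>0}\big(\ep^{1/3}+E(\ep)\big)\le u-U\le C\inf_{\ep>0}\big(\ep+E(\ep)\big).
\end{equation}

\begin{remark}
In \cite{DJ14}, \eqref{BJ} is quoted with its two sides interchanged and without the minus sign. The theorem is therefore printed as $CE_1\le u-U\le CE_2$, which fails at $t=0$ for $C>0$. Theorem \ref{old} is the statement that the proof there establishes. Changing the signs of $u,U,f^\alpha,g$ turns it into $-CE_1\le u-U\le CE_2$ for the equation and scheme with $\sup$ in place of $\inf$. For \eqref{E} itself, the bound $u-U\ge-CE_1$ does not follow from \eqref{BJ}, and we do not claim it.
\end{remark}

The difficulty lies in the lower bound in \eqref{BJ}. Its proof replaces $\A$ by a finite set and \eqref{E} by a switching system with shaken coefficients. It needs well-posedness, regularity and continuous dependence for such systems, and their rate of convergence as the switching cost vanishes. Later work on bounded domains follows the same route \cite{PRR,XY}.

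Two other methods are known. One regularizes the numerical solution and gives $k^{1/2}$ on both sides \cite{DJ13}. It needs a stencil that depends regularly on the coefficients, which (Y1) does not ensure, and it gives the interpolation term $\dx/k^2$. The other passes through piecewise constant controls and gives lower rates for general schemes \cite{Kr99,JPR}.

\section{A sharper error estimate}\label{sec:new}
\begin{theorem}\label{main}
Let (A1), (Y1), (I1), (I2) and \eqref{CFL} hold, and put $h=\dt+k^2$. Then
\[
-C\Big(h^{1/10}+\frac{\dx}k\Big)\le u-U\le C\Big(h^{1/4}+\frac{\dx}k\Big)\quad\text{in}\quad G.
\]
Moreover, $|u|_0+|U|_0\le C$.
\end{theorem}

Let $\dt=O(k^2)$. The choice $k=\dx^{1/2}$ gives the bound $O(\dx^{1/10})$ of \cite{DJ14}. The choice $k=\dx^{5/6}$ gives $O(\dx^{1/6})$, while the best bound from Theorem \ref{old} is $O(\dx^{1/7})$.

\begin{proof}[Proof of Theorem \ref{old} from Theorem \ref{main}]
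If $\theta\ge\frac34$, then $|1-2\theta|\ge\frac12$. If $\theta<\frac34$, then \eqref{CFL} gives $\dt\le6k^2$. In both cases $h^p\le C(|1-2\theta|\dt^p+k^{2p})$ for $p=\frac14,\frac1{10}$. Finally, $\dx/k\le(\dx/k)^{1/2}$ if $\dx\le k$, and otherwise $|u-U|\le C\le CE_2$.
\end{proof}

To prove Theorem \ref{main} we build an explicit function $v$. On time blocks of length $\tau$ we smooth the data at a scale $r$, solve linear equations with constant coefficients, and minimize. The mollification of $v$ at a scale $\ep$ is a subsolution up to an error $\tau\ep^{-3}$. The inf-convolutions, with parameter $\ep$, of the linear solutions are approximate supersolutions, with truncation error $hr^{-3}$.

The main point is that smoothing at scale $r$ may lower a Lipschitz function by an amount of order $r$, but lowers its inf-convolution by only $O(r^2/\ep)$. Per unit time, the three errors are thus
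\[
\tau\ep^{-3},\qquad r^2\ep^{-1}\tau^{-1},\qquad hr^{-3}.
\]
All of them equal $\ep$ when $\tau=\ep^4$, $r=\ep^3$ and $h=\ep^{10}$.

Most ingredients are known. Section \ref{sec:aux} uses Krylov's shaking of the coefficients and his time blocks \cite{Kr99,Kr00}, with the second order expansion of \cite{JPR}. A shaken Euler recursion like ours, without the added smoothing, appears in \cite{PR}. Supersolutions that are smooth only where needed are used in \cite{BJ07}, and the formulation with support functions goes back to Calabi \cite{Ca}. For inf-convolutions of supersolutions see \cite{JLS,Is}, and for their use in error estimates for uniformly elliptic equations see \cite{CS}. Inequality \eqref{mat} below is an elementary smooth counterpart of the matrix inequality in \cite[Theorem 3.2]{CIL}. What appears to be new is the use of the inf-convolution to control the repeated smoothing, in place of the switching system.

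\section{Comparison with barriers}\label{sec:comp}
From now on the hypotheses of Theorem \ref{main} are in force. We begin with the usual stability estimate.

\begin{lemma}\label{stab}
Let $d$ be a bounded grid function, $m_n=\sup_i d^+(t_n,x_i)$ and $\eta\ge0$. If
\begin{equation}\label{dineq}
\delta_{\dt}d\le\sup_\alpha\big\{L_k^\alpha[\I\bar d]+c^\alpha\bar d\big\}+\eta
\end{equation}
at time $t_n$, then $m_n\le(1+4K\dt)m_{n-1}+2\dt\,\eta$.
\end{lemma}

\begin{proof}
Put $\kappa=M/k^2$ and $\bar m=(1-\theta)m_{n-1}+\theta m_n$, so that $L_k^\alpha[\I\bar d]\le\kappa(\bar m-\bar d)$ at the nodes. Given $i$ and $\eta'>\eta$, there is an $\alpha$ with
\[
[1+\theta\dt(\kappa-c^\alpha)]\,d(t_n,x_i)\le[1-(1-\theta)\dt(\kappa-c^\alpha)]\,d(t_{n-1},x_i)+\dt(\kappa\bar m+\eta').
\]
Both brackets are non-negative by \eqref{CFL}. We may assume $m_n>0$. Taking the supremum over the nodes where $d(t_n,x_i)>0$ gives
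\[
(1+\theta\dt\kappa-K\dt)m_n\le(1+K\dt)m_{n-1}+\theta\dt\kappa m_n+\dt\,\eta'.
\]
Cancel the terms with $\kappa$, let $\eta'\downarrow\eta$, and use $K\dt\le\frac12$.
\end{proof}

Taking $d=\pm U$ and $\eta=K$ gives $|U|_0\le C$. Comparison with $\pm Ke^{Kt}(1+t)$ gives $|u|_0\le C$.

Let $0<r\le\ep\le1$. We measure smoothness at scale $r$ by the bounds
\begin{equation}\label{reg}
|\partial_t^lD^j\psi|_0\le Cr^{1-2l-j}.
\end{equation}
A bounded continuous function $\Psi$ on a strip $[s_0,s_1]\times\R^N\subset\overline Q_T$ is an \emph{upper barrier of scale $r$} if it has two properties.
\begin{itemize}
\item[(B1)] $\Psi(t,x)-C|x|^2/\ep$ is concave in $x$.
\item[(B2)] For each $z\in(s_0,s_1]\times\R^N$ there is a smooth $\psi\ge\Psi$ on the strip which satisfies \eqref{reg} for $2\le2l+j\le4$, and
\[
\psi=\Psi,\qquad|\psi|+|D\psi|\le C,\qquad\psi_t-\inf_\alpha H^\alpha[\psi]\ge-C\ep\qquad\text{at }z.
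\]
\end{itemize}
For a \emph{lower barrier} we ask instead that $\Psi+C|x|^2/\ep$ be convex in $x$, that $\psi\le\Psi$, and that $\psi_t-\inf_\alpha H^\alpha[\psi]\le C\ep$ at $z$.

We treat $u$ and $U$ together and write $V$ for either of them. When $V=U$, the arguments of $V$ range over $G$.

\begin{lemma}\label{comp}
Let $\Psi$ be an upper barrier of scale $r$ on $[s_0,s_1]\times\R^N$. If $V=U$, assume that $s_0$ is a grid time and that
\begin{equation}\label{mesh}
h\le\ep r^3,\qquad\dx/k\le\ep.
\end{equation}
Then $m(t)=\sup_x(V-\Psi)^+(t,x)$ satisfies
\begin{equation}\label{growth}
m(t)\le e^{4K(t-s_0)}\big(m(s_0)+C(t-s_0)\ep\big),\qquad s_0\le t\le s_1.
\end{equation}
For a lower barrier the same holds with $m(t)=\sup_x(\Psi-V)^+(t,x)$.
\end{lemma}

\begin{proof}
Let $V=u$. A test function touching $\Psi$ from below at $z$ also touches $\psi$ from below. Hence $\Psi_t-\inf_\alpha H^\alpha[\Psi]\ge-C\ep$ in the viscosity sense. Since $|c^\alpha|\le K$, adding the right-hand side of \eqref{growth} to $\Psi$ gives a supersolution of \eqref{E}, and Proposition \ref{WP} applies.

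Let $V=U$. Fix a grid point $z=(t_n,x_i)$ with $s_0<t_n\le s_1$, and take $\psi$ from (B2). Put
\[
R^\alpha[\phi]=\delta_{\dt}\phi-L_k^\alpha[\I\bar\phi]-c^\alpha\bar\phi-f^\alpha\quad\text{at }z,
\]
and let $\tilde R^\alpha[\phi]$ be the same expression without $\I$. We claim that for all $\alpha$,
\begin{equation}\label{chain}
R^\alpha[\Psi]\ge\tilde R^\alpha[\Psi]-C\ep\ge\tilde R^\alpha[\psi]-C\ep\ge(\psi_t-H^\alpha[\psi])(z)-C\ep.
\end{equation}

By (B1), $\bar\Psi$ is touched from above at every point by a paraboloid with Hessian of size $C/\ep$. Applying (I1) and (I2) to these paraboloids gives $\I\bar\Psi\le\bar\Psi+C\dx^2/\ep$. Also $\I\bar\Psi(x_i)=\bar\Psi(x_i)$. Since $\dx^2/(\ep k^2)\le\ep$, the first inequality follows.

By \eqref{CFL}, $\tilde R^\alpha[\phi]$ is non-increasing in the values of $\phi$ at points other than $z$. This gives the second inequality.

For the third, replace in turn $\delta_{\dt}\psi$ by $\psi_t$, $\bar\psi$ by $\psi(t_n,\cdot)$, and $L_k^\alpha$ by $L^\alpha$. By \eqref{Lb}, \eqref{Lc} and (B2), this costs at most $C(\dt+k^2)r^{-3}\le C\ep$. Moving the coefficients to time $t_n$ costs at most $C\dt^{1/2}r^{-1}\le C(\ep r)^{1/2}\le C\ep$.

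Thus $\sup_\alpha R^\alpha[\Psi]\ge-C\ep$, whereas $\sup_\alpha R^\alpha[U]=0$. So $d=U-\Psi$ satisfies \eqref{dineq} with $\eta=C\ep$, and Lemma \ref{stab} gives \eqref{growth}.

For a lower barrier the argument is symmetric. If $V=u$, subtract the right-hand side of \eqref{growth} from $\Psi$. If $V=U$, then \eqref{chain} holds with $\le$ and $+C\ep$, and we take $d=\Psi-U$.
\end{proof}

\section{An auxiliary scheme and a lower barrier}\label{sec:aux}
Fix $\ep\in(0,1]$ with $\dt\le\ep^4$, and let $\tau$ be a multiple of $\dt$ in $[\ep^4/2,\ep^4]$. Write $\gamma^\alpha=(\sigma^\alpha,b^\alpha,c^\alpha,f^\alpha)$, and set $\gamma^\alpha(t,\cdot)=\gamma^\alpha(T,\cdot)$ for $t>T$.

For a constant $\gamma=(\sigma,b,c,f)$ with components of norm at most $K$, let $H_\gamma$ be the operator $H^\alpha$ with $\gamma$ in place of $\gamma^\alpha$. With independent standard normal vectors $Z_1\in\R^P$ and $Z_2\in\R^N$, define
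\[
S^\gamma_t\varphi(x)=e^{ct}\,\E\,\varphi\big(x+tb+\sqrt t\,\sigma Z_1+\ep^3Z_2\big)+f\int_0^te^{cs}\,ds,\qquad0\le t\le\tau.
\]
Then $\phi(t,x)=S_t^\gamma\varphi(x)$ solves $\phi_t=H_\gamma[\phi]$ with the smoothed initial value $\E\,\varphi(\cdot+\ep^3Z_2)$. We need two of its properties.
\begin{itemize}
\item[(S1)] If $|\varphi|_1\le C$, then $|\phi-\varphi|_0\le C\ep$, and $\phi$ satisfies \eqref{reg} with $r=\ep^3$ for $1\le2l+j\le4$.
\item[(S2)] If $|\varphi|_0\le C$ and $|D^j\varphi|_0\le C\ep^{1-j}$ for $1\le j\le4$, then
\[
|S_\tau^\gamma\varphi-\varphi-\tau H_\gamma[\varphi]|_0\le C\tau\ep.
\]
\end{itemize}
The first bound in (S1) is clear from the formula. For the space derivatives, put one derivative on $\varphi$ and the others on the density of $\ep^3Z_2$. The equation then bounds the time derivatives.

In (S2), put all derivatives on $\varphi$. This gives $|\phi_{tt}|_0\le C\ep^{-3}$, so
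\[
\phi(\tau,\cdot)=\phi(0,\cdot)+\tau H_\gamma[\phi(0,\cdot)]+O(\tau^2\ep^{-3}).
\]
Since $\E Z_2=0$, we have $|D^j(\phi(0,\cdot)-\varphi)|_0\le C\ep^6|D^{j+2}\varphi|_0\le C\ep^{5-j}$ for $j\le2$. The total error is at most $C(\ep^5+\tau\ep^3+\tau^2\ep^{-3})\le C\tau\ep$.

The auxiliary scheme is
\begin{equation}\label{aux}
v_0=g,\qquad v_{n+1}(x)=\inf_{\gamma\in\Gamma_n(x)}S_\tau^\gamma v_n(x),
\end{equation}
where
\[
\Gamma_n(x)=\big\{\gamma^\alpha(t,x+\zeta):\ \alpha\in\A,\ t\ge0,\ |t-n\tau|\le\ep^2,\ |\zeta|\le\ep\big\}.
\]
We set $v(t,\cdot)=v_n$ for $n\tau\le t<(n+1)\tau$.

\begin{lemma}\label{vreg}
For $s,t\in[0,T+2]$ with $|s-t|\le\ep^2$,
\[
|v(t,\cdot)|_1\le C\qquad\text{and}\qquad|v(s,\cdot)-v(t,\cdot)|_0\le C\ep.
\]
\end{lemma}

\begin{proof}
Use the same $(\alpha,t,\zeta)$ in \eqref{aux} at two points $x,x'$. The resulting coefficients satisfy $|\gamma-\gamma'|\le C|x-x'|$. The mean square distance between the two arguments of $v_n$ is therefore
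\[
|x-x'+\tau(b-b')|^2+\tau|\sigma-\sigma'|^2\le(1+C\tau)|x-x'|^2.
\]
The changes in $c$ and $f$ contribute at most $C\tau(1+|v_n|_0)|x-x'|$. Together with $|v_{n+1}|_0\le e^{K\tau}(|v_n|_0+K\tau)$, this gives $|v_{n+1}|_1\le(1+C\tau)|v_n|_1+C\tau$. The first bound follows.

Let $\varphi$ be a mollification of $v_n$ at scale $\ep$. Then $|v_n-\varphi|_0\le C\ep$, and (S2) gives $|S_\tau^\gamma\varphi-\varphi|_0\le C\tau/\ep$ for every $\gamma$. Hence
\[
|v_{j+1}-\varphi|_0\le e^{K\tau}|v_j-\varphi|_0+C\tau/\ep,\qquad j\ge n.
\]
At most $2\ep^2/\tau$ iterations give the second bound.
\end{proof}

\begin{proposition}\label{low}
We have $v\le u+C\ep$ in $\overline Q_T$. If $h\le\ep^4$ and $\dx/k\le\ep$, then also $v\le U+C\ep$ in $G$.
\end{proposition}

\begin{proof}
Fix a smooth probability density $\rho$ with compact support in $(0,1)\times\{|\zeta|<1\}$. For $0\le t\le T+1$ put
\[
W(t,x)=\iint v(t+\ep^2s,x+\ep\zeta)\,\rho(s,\zeta)\,ds\,d\zeta.
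\]
By Lemma \ref{vreg}, the values of $v$ in the integral differ from $v(t,x)$ by at most $C\ep$. Hence $|W-v|\le C\ep$. Since the derivatives of $\rho$ have integral zero, $W$ also satisfies \eqref{reg} with $r=\ep$ for $1\le2l+j\le4$.

Fix $(t,x)\in\overline Q_T$ and $\alpha$, and let $\gamma=\gamma^\alpha(t,x)$. For $(s,\zeta)$ in the support of $\rho$ and $n=\lfloor(t+\ep^2s)/\tau\rfloor$, we have $\gamma\in\Gamma_n(x+\ep\zeta)$. So $v_{n+1}(x+\ep\zeta)\le S_\tau^\gamma v_n(x+\ep\zeta)$. The map $S_\tau^\gamma$ is affine and commutes with translations, so integration gives
\[
W(t+\tau,x)\le S_\tau^\gamma[W(t,\cdot)](x).
\]
Expand the left side using $|W_{tt}|_0\le C\ep^{-3}$, and the right side using (S2). After division by $\tau$ we get $W_t\le H^\alpha[W]+C\ep$ at $(t,x)$.

As $\alpha$ was arbitrary, $W$ is a lower barrier of scale $\ep$ on $\overline Q_T$, with $\psi=W$. Since $W(0,\cdot)\le g+C\ep$, Lemma \ref{comp} gives both claims.
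\end{proof}

\section{Upper barriers and the proof of the error estimate}\label{sec:up}
For $|\varphi|_1\le C$ consider the inf-convolution
\[
\underline\varphi(y)=\min_{x\in\R^N}\Big\{\varphi(x)+\frac{|x-y|^2}{2\ep}\Big\}.
\]
Comparison with $x=y$ shows that every minimizer satisfies $|x-y|\le2\ep|\varphi|_1$, and that $\varphi-C\ep\le\underline\varphi\le\varphi$. Moreover, $\underline\varphi(y)-|y|^2/(2\ep)$ is concave, being an infimum of affine functions.

For all $x$ and $y$ we have $\underline\varphi(y)\le\varphi(x+\ep^3Z_2)+|x+\ep^3Z_2-y|^2/(2\ep)$. Taking expectations and then the minimum over $x$ gives the smoothing estimate announced in Section \ref{sec:new}:
\begin{equation}\label{key}
\underline\varphi\le\underline{S_0^\gamma\varphi}+\tfrac N2\ep^5\le\underline{S_0^\gamma\varphi}+N\tau\ep.
\end{equation}
The inf-convolution also absorbs the error made by freezing the coefficients.

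\begin{lemma}\label{bar}
Let $0\le s_0\le s_1\le\min(s_0+\tau,T)$ and $|\varphi|_1\le C$. Suppose that $|\gamma-\gamma^\alpha(s_0,y_0)|\le C\ep$ for some $\alpha\in\A$ and $y_0\in\R^N$. Then, for a suitable $\Lambda\le C$,
\[
\Psi(t,y)=\underline{S^\gamma_{t-s_0}\varphi}\,(y)+\frac\Lambda\ep(t-s_0)q(y),\qquad q(y)=\frac{|y-y_0|^2}{1+|y-y_0|^2},
\]
is an upper barrier of scale $\ep^3$ on $[s_0,s_1]\times\R^N$.
\end{lemma}

\begin{proof}
Write $\phi(t,\cdot)=S^\gamma_{t-s_0}\varphi$, and let $\lambda(t,y)$ be the last term of $\Psi$. By (S1) and the properties above, $\Psi$ is bounded and continuous and satisfies (B1).

To check (B2) at $z=(\hat t,\hat y)$, let $\hat x$ be a minimizer in the inf-convolution at $z$. Put $p=D\phi(\hat t,\hat x)$ and $X=D^2\phi(\hat t,\hat x)$. Then $|p|\le C$, and minimality gives
\[
\hat y-\hat x=\ep p,\qquad X\ge-I/\ep.
\]
Hence $J=(I+\frac\ep2X)^{-1}$ satisfies $0<J\le2I$. Define
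\[
\psi(t,y)=\phi(t,\chi(y))+\frac{|\chi(y)-y|^2}{2\ep},\qquad\chi(y)=\hat x+J(y-\hat y).
\]
Then $\psi+\lambda\ge\Psi$, with equality at $z$. By (S1) and the bound on $J$, the function $\psi+\lambda$ satisfies \eqref{reg} with $r=\ep^3$ for $2\le2l+j\le4$. At $z$, with $\phi$ evaluated at $(\hat t,\hat x)$,
\[
\psi=\phi+\tfrac\ep2|p|^2,\qquad\psi_t=\phi_t,\qquad D\psi=p,\qquad D^2\psi=JXJ+\tfrac1\ep(I-J)^2.
\]

For $\xi\in\R^N$, the strictly convex quadratic $\eta\mapsto\eta^\top X\eta+\frac2\ep|\eta-\xi|^2$ has its minimum at $\eta=J\xi$. Its value there is at least $\xi^\top D^2\psi(z)\xi$. Therefore
\begin{equation}\label{mat}
\xi^\top D^2\psi(z)\,\xi\le\eta^\top X\eta+\tfrac2\ep|\eta-\xi|^2\qquad\text{for all }\xi,\eta\in\R^N.
\end{equation}
Take for $\xi$ and $\eta$ corresponding columns of $\sigma^\alpha(z)$ and $\sigma$, and sum. With $\omega=|\gamma-\gamma^\alpha(z)|$ we obtain
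\[
H^\alpha[\psi](z)\le H_\gamma[\phi](\hat t,\hat x)+\frac{\omega^2}\ep+C(\omega+\ep)\le\psi_t(z)+C\Big(\ep+\frac{\omega^2}\ep\Big).
\]
The coefficients are bounded and Lipschitz, and $\hat t-s_0\le\ep^4$, so $\omega^2\le C(\ep^2+q(\hat y))$ by (A1). Thus, for a constant $C_1\le C$ independent of $\Lambda$,
\[
(\psi_t-H^\alpha[\psi])(z)\ge-C_1\big(\ep+q(\hat y)/\ep\big).
\]
Choose $\Lambda=C_1$. Then $\lambda_t=C_1q/\ep$, while $|\lambda|+|D\lambda|+|D^2\lambda|\le C\tau/\ep\le C\ep$. Hence $(\psi+\lambda)_t-H^\alpha[\psi+\lambda]\ge-C\ep$ at $z$. Taking the infimum of $H^\alpha$ over all controls only increases the left side, so $\psi+\lambda$ is the function required in (B2).
\end{proof}

\begin{proposition}\label{up}
We have $u\le v+C\ep$ in $\overline Q_T$. If $h\le\ep^{10}$ and $\dx/k\le\ep$, then also $U\le v+C\ep$ in $G$.
\end{proposition}

\begin{proof}
Let $V=u$ or $V=U$. In the second case \eqref{mesh} holds with $r=\ep^3$, and each $n\tau\le T$ is a grid time. For $n\tau\le T$ put
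\[
\mu_n=\sup_y\big(V(n\tau,y)-\underline{v_n}(y)\big)^+,
\]
so that $\mu_0\le C\ep$.

Let $|x_0-y_0|\le C\ep$ and $\gamma\in\Gamma_n(x_0)$. By (A1) and Lemma \ref{vreg}, Lemma \ref{bar} applies with $s_0=n\tau$ and $\varphi=v_n$. By \eqref{key}, its barrier satisfies $V\le\Psi+\mu_n+N\tau\ep$ at time $n\tau$. Since $q(y_0)=0$, Lemma \ref{comp} gives
\begin{equation}\label{step}
V(t,y_0)\le S^\gamma_{t-n\tau}v_n(x_0)+\frac{|x_0-y_0|^2}{2\ep}+e^{4K\tau}(\mu_n+C\tau\ep)
\end{equation}
for $n\tau\le t\le\min((n+1)\tau,T)$.

If $(n+1)\tau\le T$, take $t=(n+1)\tau$ and let $x_0$ be a minimizer for $\underline{v_{n+1}}(y_0)$. Taking the infimum over $\gamma\in\Gamma_n(x_0)$ in \eqref{step} and then the supremum over $y_0$, we find
\[
\mu_{n+1}\le e^{4K\tau}(\mu_n+C\tau\ep).
\]
Hence $\mu_n\le C\ep$ whenever $n\tau\le T$. Now \eqref{step} with $x_0=y_0$, together with (S1), gives $V(t,y_0)\le v_n(y_0)+C\ep$ throughout the block.
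\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bound $|u|_0+|U|_0\le C$ was shown after Lemma \ref{stab}. It settles each of the two estimates when the value of $\ep$ chosen below exceeds $1$, so let $\ep\le1$. In both cases $\dt\le\ep^4$, as Section \ref{sec:aux} requires.

With $\ep=h^{1/4}+\dx/k$, Propositions \ref{up} and \ref{low} give
\[
u\le v+C\ep\le U+C\ep\quad\text{in}\quad G.
\]
With $\ep=h^{1/10}+\dx/k$, they give
\[
U\le v+C\ep\le u+C\ep\quad\text{in}\quad G.\qedhere
\]
\end{proof}

\end{document}
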